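# Breaking Ties for the Travelling Salesperson

Claude

*Autonomous unpublished manuscript*

## Abstract

The backbone of a symmetric travelling salesperson problem can be made complete by appending bits to the distances. We ask how many bits this takes in the worst case, when the bits may depend on the names of the n cities but not on the distances. We prove that the answer is Θ(n log n), with a leading constant between 1/2 and 1. We also determine, within a factor of 4, what a fraction of these bits can guarantee. For fixed 0 < δ < 1/2, some rule with δn log₂ n bits always gives a backbone of at least (δ/2 − o(1))n edges. On the other hand, every such rule leaves some metric problem with exactly two optimal tours, which share at most (2δ + o(1))n edges. By contrast, O(n) bits break all ties if we may label whole tours instead of edges.

## 1 Introduction

The backbone of a travelling salesperson (TSP) problem consists of the edges on which all optimal tours agree [Slaney and Walsh, 2001]. Its size depends on the precision of the distances. In random asymmetric problems, it grows rapidly as digits are added and ties become rare [Zhang, 2004]. Digits can also be added deliberately. To prove that computing the backbone is NP-hard, Kilby, Slaney and Walsh append n(n + 1) bits to every distance [Kilby et al., 2005]. The same bits serve for every problem on n cities. They make the length of a tour spell out its edges, so that just one optimal tour is left.

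How many bits are needed? Spelling out the tour looks wasteful, as a rule need only separate two tours when they can be the *only* optimal tours of a problem. For the assignment problem, separating such pairs takes just Θ(n) bits, although there are n! assignments [Kane et al., 2017]. In this paper, we show that the symmetric TSP permits no such saving. A rule fixed in advance needs asymptotically at least half the bits that it takes to write down a tour. Moreover, a rule with o(n log n) bits cannot guarantee that any fixed fraction of the tour is in the backbone.

## 2 Backbones and Rescaling

The cities are 1, …, n, where n ≥ 3. Distances are symmetric non-negative integers, a tour is a set of edges, and logarithms are to base 2.

A *b-bit rule* gives each edge e of the complete graph a non-negative integer *weight* w(e), in such a way that every tour has total weight less than 2^b. The rule *rescales* distances d to 2^b·d + w. The optimal tours of the rescaled problem are therefore the lightest of the original optimal tours. Note that every matching also has weight less than 2^b, as it is part of a tour.

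A rule *guarantees* k edges if, for every d, the backbone of the rescaled problem has at least k edges. We write β(n, b) for the best guarantee of any b-bit rule. Thus β(n, b) = n iff some b-bit rule always leaves a unique optimal tour. We do not require rules to be efficiently computable, and we make no complexity assumptions.

## 3 Completing the Backbone

We start with what a rule can achieve. It is enough to replace the bit vectors of [Kilby et al., 2005] with a standard encoding of pairs by sums and sums of squares [Erdős and Turán, 1941].

**Theorem 1** *Let λ = ⌈log 4n⌉. Then β(n, b) ≥ min(n, ⌊b/(2λ)⌋), and β(n, b) = n whenever b ≥ (n + 1)λ.*

**Proof:** Take a prime p with n < p < 2n. We divide the bits into sections of length λ. A city i may own a *sum section*, in which each edge ij writes j, and a *square section*, in which each edge ij writes j² mod p. Other edges write 0. A tour puts two numbers less than 2n into each section, so there are no carries. If j and k are the neighbours of i on the tour, the two sections of i determine j + k and jk modulo p. They therefore determine {j, k}, as the roots of a quadratic.

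Give both sections to a of the cities. The weight of a tour then determines all its edges at these cities, and there are at least a such edges. They are in the backbone, since the optimal tours of a rescaled problem all have the same weight.

Alternatively, give a sum section to every city and a square section to city 1. The weight determines the neighbours of city 1. Once one neighbour of a city is known, its sum section gives the other. The weight thus determines the tour. □

## 4 Keeping a Tie

To defeat a rule, we need two tours of equal weight which are the only optimal tours of some problem. Counting gives tours of equal weight. However, their edges can usually be recombined into two other tours, one of which is lighter. We cannot prevent this with the usual two-mode gadgets, since the rule may give the two modes different weights. The only edges that we can add freely are those which both tours will use.

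### 4.1 Layouts

A *layout* on a set of cities consists of three disjoint sets of edges, called *red edges*, *blue edges* and *wires*, such that:

1. Each city meets as many red edges as blue edges.
2. The red edges have the same total weight as the blue edges.
3. The red edges and wires together form disjoint paths, the *red paths*. The blue edges and wires together form disjoint paths, the *blue paths*.

An isolated city counts as a path of each colour. A city has the same *degree* in both path systems, so both have the same number of paths. We again get a layout if we add a wire between two cities of degree at most 1 that lie on different red paths and on different blue paths.

**Lemma 1** *Given a layout with k paths of each colour on at least three cities, we can add k wires so that the red edges and wires form a tour T, and the blue edges and wires form a tour T′. These tours have equal weight.*

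**Proof:** Suppose k ≥ 2. If some city is isolated, wire it to any other city of degree at most 1. Otherwise there are at least four cities of degree 1. Take one of them, and wire it to another which is not the far end of its red path or of its blue path. Either step reduces k by one. When k = 1, the two paths have the same ends, and we join these. □

### 4.2 Two Hamiltonian cycles

Layouts already give the right order of growth, even for distances of 1 and 2.

**Theorem 2** *Fix ε > 0 and let n be sufficiently large. For every rule with at most (1/6 − ε)n log n bits, some graph of maximum degree 3 on the n cities has exactly two Hamiltonian cycles, and these have equal weight.*

**Proof:** Let q be the largest prime with 3q² ≤ n, so that q² = (1/3 − o(1))n. On 2q² of the cities, draw the incidence graph of the points and non-vertical lines of the affine plane of order q. This graph is bipartite and q-regular, and has no 4-cycle. The permanent of an N × N doubly stochastic matrix is at least N!/N^N [Egorychev, 1981; Falikman, 1981]. Hence the graph has at least (q/e)^(q²) = n^((1/6 − o(1))n) perfect matchings. Two of these, M and M′, have equal weight.

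Colour M ∖ M′ red and M′ ∖ M blue. These edges form disjoint alternating cycles Z_1, …, Z_t, each of length at least 6. Let U be the set of cities on these cycles. In each Z_i, choose a blue edge u_i v_i and a red edge x_i y_i disjoint from it. If t ≥ 2, add the wires x_i u_(i+1) and y_i v_(i+1) for every i, taking indices modulo t.

The red neighbours of u_i and v_i have no wires, and nor do the blue neighbours of x_i and y_i. Every component of either colour is thus a path with one or five edges, and we have a layout on U. Complete it by Lemma 1. There are |U|/2 ≤ q² wires, and at least q² cities outside U. Subdivide the wires with all these cities, putting at least one on each wire. The two tours still have equal weight. Our graph is their union.

A Hamiltonian cycle of this graph uses all the subdivided wires. On each Z_i, it therefore uses just the red edges or just the blue edges. It cannot be red on Z_i and blue on Z_(i+1), as x_i y_i and u_(i+1) v_(i+1) would close a subtour. Hence it is red everywhere or blue everywhere. □

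With distance 1 on the edges of this graph and 2 elsewhere, the rule leaves two optimal tours. However, they share most of their edges. To make the backbone small, we shall use many pairs of matchings and far fewer wires.

## 5 Long Alternating Cycles

Each alternating cycle costs us some wires, so we want the cycles to be long. Forbidding short cycles in advance, as above, discards too many matchings. We show instead that any large family of matchings contains a pair with few short cycles.

**Lemma 2** *Fix 0 < η < 1 and an integer r ≥ 2, and let n be sufficiently large. Every family of at least n^(ηn) perfect matchings of one set of at most n cities has members M and M′ such that s = |M ∖ M′| ≥ ηn/4, and at most s/r edges of M ∖ M′ lie on alternating cycles of length less than 2r.*

**Proof:** We first pass to a "spread" subfamily, a standard step in work on sunflowers [Alweiss et al., 2021]. Put K = n^η. Let S be a maximal set of edges that is contained in at least a fraction K^(−|S|) of the family. Keep the members that contain S, and delete S from each. As |S| ≤ n/2, this leaves at least n^(ηn/2) perfect matchings of some 2m cities. There are at most n^m such matchings, so m ≥ ηn/2. By the maximality of S, a uniformly random member M of the new family satisfies

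Pr(X ⊆ M) ≤ K^(−|X|) for every set of edges X.  (1)

We claim that, for all fixed ℓ, k ≥ 2, the union of k independent random members has o(m) cycles of length ℓ in expectation. Unions here are multigraphs, and the estimate is uniform over families. We use induction on ℓ, for all k at once. For ℓ = 2, (1) bounds the expectation by k²m/K.

Let ℓ ≥ 3. Write M for the first matching and G for the union of the other k − 1. Degrees are bounded, so each edge lies on O(1) cycles of length ℓ. By symmetry, it suffices to show that o(m) edges of M lie on such cycles in expectation. Suppose instead that this expectation is at least αm, for a fixed α > 0 and arbitrarily large n. We show that a small sample of M then predicts too much of the rest.

Put ρ = αη/64, and fix h so that (1 − αρ^ℓ/2)^h ≤ 1/2. Take independent copies G_1, …, G_h of G, independent of M. For a matching X on the 2m cities, let Y(X) be the set of pairs of cities joined by a path of ℓ − 1 edges in X ∪ G_1 ∪ … ∪ G_h. Degrees are again bounded, so |Y(X)| = O(m). Now let X contain each edge of M independently with probability ρ. We estimate E|M ∩ Y(X)| in two ways.

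*From below.* For e ∈ M, let θ(e) be the probability, given M, that e lies on an ℓ-cycle of M ∪ G. The expected number of edges with θ(e) ≥ α/2 is at least αm/2. For each i such that e lies on an ℓ-cycle of M ∪ G_i, fix one such cycle C_i. Call e *clean* if neither of its ends lies on a cycle of length less than ℓ in M ∪ G_1 ∪ … ∪ G_h. By induction, the expected number of unclean edges is o(m).

If e is clean, no two of its cycles C_i and C_j share another edge f of M. Otherwise, deleting e and f from both cycles leaves four arcs, of total length 2(ℓ − 2). At one end x of e, the two arcs have total length at most ℓ − 2. They leave x by different edges, one from G_i and one from G_j, and both finish at ends of f. Together with f, they contain a cycle through x of length less than ℓ. This contradicts e being clean.

If all the edges of M on some C_i, other than e, are in X, then e ∈ Y(X). So a clean edge with N cycles is missing from Y(X) with probability at most (1 − ρ^ℓ)^N. Given M, the number N is binomial with parameters h and θ(e). Hence

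Pr(e ∉ Y(X) | M) ≤ (1 − θ(e)ρ^ℓ)^h + Pr(e is unclean | M).

Summing over the edges with θ(e) ≥ α/2 gives E|M ∩ Y(X)| ≥ αm/4 − o(m).

*From above.* Fix G_1, …, G_h. For any fixed matching X₀, (1) and a union bound over the subsets of Y(X₀) give

Pr(|M ∩ Y(X₀)| ≥ αm/8) ≤ 2^(O(m)) K^(−αm/8).

There are at most n^(4ρm) = K^(αm/16) matchings X₀ with at most 2ρm edges. Since K → ∞, the probability that the event holds for any of them is o(1). Also |X| ≤ 2ρm with probability 1 − o(1). Hence E|M ∩ Y(X)| ≤ αm/8 + o(m).

The two estimates contradict each other, which proves the claim. Taking k = 2, some two members have only o(m) cycles of length less than 2r in their union, where common edges count as cycles of length 2. Thus s = m − o(m), and o(m) of these s edges lie on short cycles. Putting S back gives M and M′. □

## 6 Keeping the Backbone Small

We now prove our main result.

**Theorem 3** *Fix ε > 0 and let n be sufficiently large. For every b-bit rule with b ≤ (1/2 − ε)n log n, there is a TSP problem with exactly two optimal tours, which have equal weight and share at most 2b/log n + εn edges. Its distances are integers between 3n and 5n, and so satisfy the triangle inequality.*

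We first reduce the theorem to forcing a single tour. We then build a layout in stages, and finally show that one edge forces the whole of its red tour.

### 6.1 Choosing the distances

Let T and T′ be tours, and choose a *seed* edge e₀ ∈ T ∖ T′. A *rival* is a tour inside T ∪ T′ that contains T ∩ T′ and e₀.

**Lemma 3** *If T is the only rival, there are integer distances between 3n and 5n whose optimal tours are exactly T and T′.*

**Proof:** Let s = |T ∖ T′|. Start with all distances equal to 4n. Subtract n on T ∩ T′, add n outside T ∪ T′, and add 1 on T ∖ T′. Finally, subtract s on e₀. Then T and T′ have the same length.

The last two adjustments contribute at least 1 − s > −n to any tour, and 0 to T. So a tour that misses an edge of T ∩ T′, or leaves T ∪ T′, is longer than T. Of the remaining tours, only T contains e₀. Any remaining tour H without e₀ is longer than T′ by |H ∖ T′|. □

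### 6.2 Building the layout

Put η = ε/10 and fix a large integer r ≥ 300/η. Constants hidden in O(n/r) will be absolute, so we can choose r to make these terms at most εn/4. We then take n large.

We begin with the empty layout on all n cities. We run a *stage* whenever the number k of paths exceeds

k* = 2b/log n + εn/2.

As k* < n, there is at least one stage. Each stage adds at least ηn/4 red edges, so there are at most 4/η stages.

Stage j gives every city v an integer *potential* π_j(v), of absolute value at most r² + 4r. The *type* of a city is the vector of its potentials so far. The number of possible types is bounded independently of n. Isolated cities will always have type 0, and we regard the empty vector as 0. The *imbalance* of a set of cities is Σ_τ |n_τ − n_(−τ)|, where n_τ counts its cities of type τ.

The first stage also *reserves* O(n/r) cities, which receive only wires from then on. We maintain the following invariant:

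(∗) At the start of each stage, the cities of degree 1 have imbalance at most 25n/r.

Stage j has four steps.

**Step 1: choosing ends.** We find a set A of at least k − O(n/r) unreserved cities of degree at most 1, with at most one on each red path and at most one on each blue path. In addition, A will have imbalance 0 and an even number of cities of type 0.

Form an auxiliary multigraph on the cities of degree 1, by joining the two ends of each non-trivial red path and of each non-trivial blue path. This consists of even cycles. Delete at most n/r cities so that all its components have at most 2r cities, and delete the reserved cities too. Each remaining component is bipartite. Choose one side of each component independently at random, where a side may be empty.

Each remaining city is chosen with probability 1/2. By Chebyshev's inequality, some outcome chooses half of the remaining cities of every type, up to an error of o(n). Take these cities and all the isolated cities. Now k is the number of isolated cities plus half the number of cities of degree 1. Our set thus has at least k − O(n/r) cities. By (∗), it has imbalance O(n/r). Removing O(n/r) cities gives A.

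**Step 2: adding red and blue edges.** Let a = |A|/2. By our choice of r, we have a ≥ b/log n + εn/8. Consider the perfect matchings of A in which every edge joins opposite types, τ and −τ. If there are Q types, there are at least a!/Q^a = n^(a − o(n)) such matchings. At least n^(εn/8 − o(n)) ≥ n^(ηn) of them have the same weight.

Choose M and M′ from these by Lemma 2. Add M ∖ M′ as red edges and M′ ∖ M as blue edges, and let s_j = |M ∖ M′|. Since A meets each path at most once, these edges are new and we still have a layout.

**Step 3: assigning potentials.** We cut the new alternating cycles into *segments* by marking some of their blue edges as *cut edges*. A cycle with fewer than r red edges gets one cut edge. Any other cycle is divided into *long* segments, each with between r and 2r red edges. Every segment begins and ends with a red edge, and has at least two red edges. Cut edges remain in the layout. By Lemma 2, the stage has at most 2s_j/r of them. There are thus at most 2n/r cut edges over all stages.

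Orient each cycle. For each segment v_1, v_2, …, choose an integer offset c with |c| ≤ r², and put

π_j(v_i) = (−1)^(i+1) (i + c).

Put π_j = 0 on all other cities. Whatever the offsets,

π_j(u) + π_j(v) = −1 on each new red edge uv, and +1 on each new uncut blue edge uv.  (2)

We use the offsets to keep the types balanced. Let I_j be the set of cities which were isolated before Step 2 and are no longer so. Let N_z count those with π_j = z. Suppose the offsets are independent and uniform. The potential of a city in I_j is then uniform on an interval of 2r² + 1 integers, whose centre is within 4r of 0. Hence Σ_z |E N_z − E N_(−z)| ≤ 8|I_j|/r. Segments have bounded size, so each N_z has variance O(r²n). We can therefore fix the offsets so that

Σ_z |N_z − N_(−z)| ≤ 8|I_j|/r + o(n).  (3)

In the first stage only, we now reserve the cities of L = ⌈18n/r²⌉ long segments S_1, …, S_L. This is possible as there are at least s_1/(4r) ≥ ηn/(16r) long segments. It reserves O(n/r) cities. The seed e₀ is the first red edge of S_1.

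A *switch* is a run x′, x, y, y′ of four consecutive cities in a reserved segment, in which xy is red. We fix at least r/3 disjoint switches in each reserved segment, namely v_2, …, v_5, then v_6, …, v_9, and so on. A switch is *unused* if no wire touches it. In an unused switch, xy is an entire red path, whilst x′x and yy′ are entire blue paths.

**Step 4: locking the cut edges.** Let uv be a cut edge of this stage. At the start of the stage, u was an end of a red path. Let p be its other end, with p = u if u was isolated. Define q from v in the same way. To *lock* uv, we take an unused switch containing neither p nor q, and add the wires px and qy:

```
x' ..... x ===== y ..... y'     switch (xy is red)
         |       |              two new wires
         p       q
         ~       ~              old red paths
         u ..... v              cut edge (blue)
```

We call the route u, …, p, x, y, q, …, v the *guard* of uv. We lock all the cut edges of the stage in turn.

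Each lock preserves the layout. Segments have at least two red edges, so no new red edge has both ends on cut edges. After Step 2, the cities p and q of all the cut edges are therefore ends of pairwise different red paths. None of these paths is the middle edge of an unused switch. So, in red, a lock joins two paths that no other lock of this stage has joined, by way of a third path xy. In blue, it attaches the separate paths xx′ and yy′ to p and q. No cycle is formed in either colour.

There are also enough switches. A lock touches at most three switches, and can be made whenever three are unused. We have at least Lr/3 ≥ 6n/r switches, and make at most 2n/r locks.

In the first stage, we take care over the order. We begin by locking the cut edges just before S_2, …, S_L. For the edge before S_i, we use a switch in one of S_1, …, S_(i−1). These segments hold at least 3(i − 1) switches, and only i − 2 locks have been made, so this is possible. All other locks are made in any order.

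It remains to check (∗). Consider the cities whose degree rises from 1 to 2 in Step 2. New red edges join opposite types, and isolated cities have type 0. So, for each old type τ ≠ 0, equally many of these cities have types τ and −τ. Their departure does not change the imbalance. The cities that reach degree 1 are those of I_j. They have types (0, …, 0, z), and add at most the quantity in (3). Each lock raises four cities to degree 2, and adds at most 8. As the sets I_j are disjoint, the imbalance after any stage is at most 8n/r + 16n/r + o(n) ≤ 25n/r.

### 6.3 Forcing the red tour

**Proof of Theorem 3:** When the stages finish, we complete the layout by Lemma 1. This gives tours T and T′ of equal weight. Their common edges are the wires, of which there are at most

k* + 4n/r ≤ 2b/log n + εn.

By Lemma 3, we need only show that every rival H equals T.

If H contains the guard of a cut edge uv, then it does not contain uv. Otherwise the guard would visit every city. As the guard lies in T, this would put the blue edge uv in T.

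We next show that H contains all the red edges of the reserved segments. Each reserved city meets one wire, one red edge and one blue edge. So H uses exactly one of its two coloured edges. If H contains the first red edge of S_i, it therefore contains all the red edges of S_i. For S_1, the first edge is the seed. For i ≥ 2, the guard of the cut edge before S_i consists of two wires and a red edge of an earlier reserved segment. By induction, H contains this guard. It thus omits the cut edge, and uses the first red edge of S_i.

Finally, we show by induction on j that H contains all the red edges and none of the blue edges of stage j. A guard made in stage j consists of wires, red edges of earlier stages, and the middle edge of a switch. All of these are in H. Hence H contains no cut edge of stage j.

Give each edge uv the value π_j(u) + π_j(v). Every tour has the same total value, namely 2Σ_v π_j(v). Now H and T agree on the wires and on the edges of earlier stages. Red and blue edges of later stages join opposite types, and so have value 0. The edges of stage j therefore contribute equally to H and to T. If H has R red edges and B blue edges from this stage, (2) gives

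−R + B = −s_j.

As R ≤ s_j, we have R = s_j and B = 0. This completes the induction, and H = T. □

Combining Theorems 1 and 3 gives the answer to our question.

**Corollary 1** *The least b with β(n, b) = n lies between (1/2 − o(1))n log n and n log n + O(n). For fixed 0 < δ < 1/2 and b = ⌊δn log n⌋,*

*(δ/2 − o(1))n ≤ β(n, b) ≤ (2δ + o(1))n.*

*In particular, if b = o(n log n) then β(n, b) = o(n).*

Trying several fixed rules does not avoid the lower bound. We can write their bits side by side to form one rule. If they have b bits in total, Theorem 3 gives a single problem whose two optimal tours tie under all of them.

## 7 Labelling Whole Tours

One might expect these bounds to hold for any fixed way of ranking tours. In fact, they depend on the weight being a sum over edges. To see this, we halve paths as in [Gurevich and Shelah, 1987], and let the halves share their bits as in [Kane et al., 2017; Nederlof et al., 2022].

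**Theorem 4** *The tours on n cities can be given integer labels of 2n + O(log² n) bits so that, for all distances, exactly one of the optimal tours has the least label among them.*

**Proof:** We label directed paths, allowing the first and last city to coincide. A path with m interior cities gets a label less than P_m. For m = 0, the label is 0 and P_0 = 1. Otherwise, split the path at a middle city into halves with m₁ = ⌊(m − 1)/2⌋ and m₂ = ⌈(m − 1)/2⌉ interior cities. Given the set of interior cities, an integer 0 ≤ σ < m2^m specifies the middle city and the interior of the first half. The label is σ(P_(m₁) + P_(m₂)) plus the labels of the two halves. We can take P_m = m2^m(P_(m₁) + P_(m₂)), which gives log P_m ≤ 2m + O(log² m).

Consider the shortest paths with given first city, last city and set of interior cities. Those of least label all have the same σ. The shortest paths with this σ are exactly the concatenations of a shortest first half and a shortest second half. By induction, just one of them has the least label. Finally, regard a tour as a path from city 1 to itself, and give it the smaller label of its two directions. □

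Two tours are adjacent on the TSP polytope iff they are the only optimal tours of some problem. The graph of this polytope can thus be coloured with 2^(O(n)) colours. However, Corollary 1 shows that a colouring by sums of non-negative integer edge weights needs a range of n^(Ω(n)). Indeed, such a colouring would have a unique minimum on every face, and so would break all ties.

## 8 Related Work

Kilby, Slaney and Walsh use their rescaling as a step in hardness proofs, where any polynomial number of bits will do [Kilby et al., 2005]. They also remark that two disjoint optimal tours leave no backbone. Thomason showed that a 4-regular graph which splits into two Hamiltonian cycles does so in more than one way [Thomason, 1978]. Two disjoint tours can therefore never be the only optimal tours, and the tours in Theorem 3 must share some edges.

Kane, Lovett and Rao give the closest earlier result [Kane et al., 2017]. They label the edges of K_(n,n) from an Abelian group so that adjacent assignments have different sums. They show that 3n bits suffice when n is a power of two, and that n/2 − 2 bits are necessary. Like ours, their lower bound starts from a large family of matchings of equal weight. It then bounds the independent sets in the graph of the assignment polytope. By Theorem 4, bounding the independent sets in the graph of the TSP polytope could give no more than a linear number of bits.

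Mulmuley, Vazirani and Vazirani showed that random weights of O(log n) bits isolate one member of any given family of tours with good probability [Mulmuley et al., 1987]. There the problem is chosen before the weights. In our setting, it is chosen after them.

Nederlof, Pilipczuk, Swennenhuis and Węgrzycki isolate a Hamiltonian cycle using O(n) random bits and weights of O(n) bits [Nederlof et al., 2022]. They also show that o(log n) random bits do not suffice with polynomially bounded weights, by building graphs with exactly two Hamiltonian cycles of equal weight. In their model, a weight is attached to the index of an edge, and the adversary decides which edge gets which index. Our rules know the ends of each edge, so the adversary has much less freedom.

Harcos and Soltész bound families of Hamiltonian paths whose pairwise unions contain a given even cycle, by counting inside graphs without that cycle [Harcos and Soltész, 2020]. The first step of Theorem 2 uses the same idea.

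## 9 Conclusion

We have asked how much precision a fixed rule must add to a symmetric TSP problem in order to guarantee a backbone. A complete backbone takes Θ(n log n) bits, and so does any fixed fraction of one. Up to a factor of about 4 and an error of o(n) edges, each guaranteed edge costs log n bits. The lower bounds hold for metric problems with small integer distances and just two optimal tours.

Two gaps remain. First, we have not determined the constants in Corollary 1. In particular, we do not know if a complete backbone can be guaranteed with cn log n bits for some c < 1. Second, the error term in Theorem 3 leaves the order of β(n, b) open when b is much smaller than n log n. We conjecture that it is Θ(b/log n) throughout the range n ≤ b ≤ n log n.
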